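\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\op}{\boldsymbol{\Gamma}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\Id}{\boldsymbol{Id}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
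\newcommand{\bg}{\boldsymbol{g}}
\DeclareMathOperator{\rank}{rank}

\title{The Rank of Matrices having a Sparse\\ Time-Frequency Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{14cm}\it
We ask how singular a non-zero linear combination of $k$ time-frequency shifts
on $\C^n$ can be. For $n$ prime its kernel has dimension at most $k-1$, which
extends Tao's uncertainty principle from diagonal matrices to all matrices. The
geometry of the support gives much more. Whatever the coefficients, the
dimension is at most $s-1$ for $s$ delays with $s$ Doppler shifts each, and at
most about $\sqrt{2k}$ for a random support of size $k=o(n^2)$. As an
application we find the exact number of unknown data symbols that a test vector
can carry while it still identifies a sparse matrix. We also determine the
least possible rank when $n$ is a prime power.
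\end{minipage}
\end{center}

\section{Introduction}

A receiver estimates a channel in order to undo it. Whether this can be done
depends on the rank of the channel operator, and identification theorems say
nothing about that rank.

Pfander, Rauhut and Tanner \cite{PRT} considered channels with $k$ propagation
paths, modeled by a linear combination $\op$ of $k$ time-frequency shift
matrices. They gave conditions under which Basis Pursuit recovers $\op$ from
its action on one known test vector. Their method treats the coefficients of
$\op$ as a sparse vector, but they stress that the object sought is a matrix,
which the receiver has to invert. This suggests a question that seems not to
have been studied:
\begin{center}
\emph{How large can the kernel of a matrix with a $k$-sparse time-frequency
representation be?}
\end{center}
In physical terms, we ask how many independent input signals $k$ paths can
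cancel by interference.

If all paths have the same delay, the question concerns the discrete Fourier
transform, and for $n$ prime the answer $k-1$ is the uncertainty principle of
Tao \cite{Tao}. General time-frequency shifts do not commute and cannot be
diagonalized together. The only general estimate we know of is
$\rank\op\ge n/k$, a case of Meshulam's inequality for finite groups
\cite{Mes,WW}. For ten paths it leaves open that nine tenths of the signal
space are lost. We show that, for $n$ prime, at most nine dimensions are lost.

Our method is to reduce $\op$ modulo a prime above $n$, in a basis in which the
time-frequency shifts turn into differential operators with polynomial
coefficients. Polynomial interpolation on the support of $\op$ then limits
which differential operators can occur.

Section~\ref{sec:main} states the results and compares them with earlier work,
and Section~\ref{sec:tools} collects standard tools. The rank bounds are proven
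in Section~\ref{sec:weyl} for fixed supports and in Section~\ref{sec:random}
for random ones. Section~\ref{sec:blind} applies them to identification from an
unknown test vector. Section~\ref{sec:power} treats prime power dimensions, and
Section~\ref{sec:examples} gives examples that mark the limits of the results.

\section{Main results and context}\label{sec:main}

Let $\omega=e^{2\pi\mathrm{i}/n}$. As in \cite{PRT}, translation and modulation
on $\C^n$ are given by
\[
(\bT_a\bh)_q=h_{q+a},\qquad (\bM_b\bh)_q=\omega^{bq}h_q ,
\]
with indices modulo $n$. Each $\op\in\C^{n\times n}$ has a unique expansion
\[
\op=\sum_{a,b=0}^{n-1}x_{ab}\,\bM_b\bT_a .
\]
We call $a$ a \emph{delay}, $b$ a \emph{Doppler shift}, and
$\{(a,b):x_{ab}\ne0\}$ the \emph{support} of $\op$. Its cardinality is
$\|\bx\|_0$. The matrices with $1\le\|\bx\|_0\le k$ form the set $\Sigma_k$.

\begin{definition}
For a non-empty set $\Lambda\subseteq\{0,\dots,n-1\}^2$ let $\V_\Lambda$ be the
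space of matrices with support contained in $\Lambda$, and let
\[
\kappa(\Lambda)=\max\{\dim\ker\op:\ \op\in\V_\Lambda,\ \op\neq0\}.
\]
For $n$ prime we regard $\Lambda$ as a subset of the plane $\F_n^2$. Its
\emph{interpolation degree} $\delta(\Lambda)$ is the least $m$ such that every
function $\Lambda\to\F_n$ is the restriction of a polynomial of total degree at
most $m$.
\end{definition}

\begin{remark}\label{rem:lower}
Let $|\Lambda|=k$. Two lower bounds show what can be hoped for.
\begin{itemize}
\item The matrices with kernel of dimension at least $s$ form an algebraic cone
of codimension $s^2$. It meets $\V_\Lambda$ non-trivially if $s^2<k$, see
Lemma~\ref{lem:cone}. Hence $\kappa(\Lambda)\ge\lceil\sqrt k\,\rceil-1$ for
every $\Lambda$.
\item Let $n$ be prime and $\Lambda$ be contained in a line. Up to an
invertible left factor, $\V_\Lambda$ is then spanned by $k$ powers of one
unitary matrix. Annihilating an eigenvector of that matrix is one linear
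condition on $\bx$, so $\kappa(\Lambda)\ge k-1$.
\end{itemize}
\end{remark}

\subsection{Rank and sparsity}

\begin{theorem}\label{thm:main}
Let $n$ be prime and $\emptyset\ne\Lambda\subseteq\F_n^2$.
\begin{itemize}
\item[(a)] We have $\kappa(\Lambda)\le\delta(\Lambda)$.
\item[(b)] If $\Lambda$ contains at most $s$ different delays, and at most $s$
Doppler shifts at each delay, then $\kappa(\Lambda)\le s-1$.
\end{itemize}
\end{theorem}

In part (b) the delays are arbitrary, and the Doppler shifts may change from
one delay to the next. For $|\Lambda|=s^2$ it gives $\kappa(\Lambda)=s-1$,
the least value possible for any space of matrices of that dimension. Together
with Remark~\ref{rem:lower} it also settles all product sets:
\[
\kappa(A\times B)=\max(|A|,|B|)-1 .
\]
Part (a) determines the worst case over all supports.

\begin{corollary}\label{cor:up}
Let $n$ be prime. Every non-zero $\op\in\C^{n\times n}$ satisfies
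\begin{equation}\label{eq:up}
\rank\op+\|\bx\|_0\ \ge\ n+1 .
\end{equation}
A non-empty set is the support of a matrix with equality in \eqref{eq:up} if
and only if it is contained in a line.
\end{corollary}

The rank of a diagonal matrix $\sum_b x_b\bM_b$ is the number of non-zero
entries of the Fourier transform of $\bx$. For such matrices \eqref{eq:up} is
Tao's inequality, which is equivalent to Chebotarev's theorem on the minors of
the Fourier matrix. Earlier additive inequalities in time-frequency analysis,
such as those of Krahmer, Pfander and Rashkov \cite{KPR}, concern the
short-time Fourier transform of a vector, that is, the coefficients of a matrix
of rank one.

Applied to a very large support, part (b) becomes an identification result.

\begin{corollary}\label{cor:lowrank}
Let $n$ be prime and $1\le r<n/2$. Select all coefficients $x_{ab}$ at any $2r$
delays, and any $2r$ coefficients at each other delay. These $4r(n-r)$ numbers
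distinguish any two matrices of rank at most $r$.
\end{corollary}

No smaller family of linear measurements has this property, and other families
of the optimal size are known, see \cite{Roth,FS,Xu}. The new point is that the
optimum is reached by time-frequency coefficients. Randomly sampled
coefficients in a unitary operator basis were known to suffice, even stably,
when their number is of order $rn\log^6n$ \cite{Liu}.

\subsection{Random supports}

The average case analysis in \cite{PRT} draws both the support and the phases
of the coefficients at random. Here only the support is random, and the
coefficients may be chosen afterwards.

\begin{theorem}\label{thm:random}
There is an absolute constant $C$ with the following property. Let $n$ be
prime, let $0<\varepsilon\le1/2$, and let $\Lambda$ be uniformly distributed
over the $k$-element subsets of $\F_n^2$. Then with probability at least
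$1-C\sqrt k/(\varepsilon^2n)$,
\[
\sqrt k-1\ \le\ \kappa(\Lambda)\ \le\ (1+\varepsilon)\sqrt{2k}.
\]
\end{theorem}

The theorem covers the whole range $k=o(n^2)$, whereas \eqref{eq:up} is trivial
for $k\ge n$. In this range all non-zero matrices on a typical support have
rank $(1-o(1))n$. By comparison, the restricted isometry estimate of \cite{Liu}
excludes ranks up to order $n/\log^6 n$.

\subsection{Test vectors that carry data}

A known test vector conveys no message. Suppose instead that the transmitter
sends $\bh=\bB\by$, where $\bB\in\C^{n\times d}$ is known and the message
$\by\in\C^d\setminus\{0\}$ is not. We call a pair
$(\op,\by)\in\Sigma_k\times(\C^d\setminus\{0\})$ \emph{identifiable} if the
only pairs $(\op',\by')$ in this set with $\op'\bB\by'=\op\bB\by$ are
$(c\op,c^{-1}\by)$, $c\ne0$. We call $\bB$ \emph{random} if its entries are
independent and uniform on the unit circle. Up to normalization, its columns
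are then independent copies of the window $\bh^R$ of \cite{PRT}.

\begin{theorem}\label{thm:blind}
Let $n$ be prime, $1\le k,d\le n$, and let $\bB\in\C^{n\times d}$ be random.
\begin{itemize}
\item[(a)] If $k+d\le n+1$, then almost surely $\op\bB$ is injective for all
$\op\in\Sigma_k$. If $k+d>n+1$, no $n\times d$ matrix has this property.
\item[(b)] If $2(k+d-1)\le n$, then almost surely all pairs are identifiable.
If $2(k+d-1)>n$, no $n\times d$ matrix has this property.
\item[(c)] Any pair fixed in advance is almost surely identifiable if
$k+d\le n$, and almost surely not identifiable if $k+d>n$.
\end{itemize}
\end{theorem}

Thus each additional path costs exactly one data symbol, although the position
of the path is unknown. For $d=1$, parts (a) and (b) are the theorem of
Lawrence, Pfander and Walnut \cite{LPW}, which Malikiosis \cite{Mal} extended
to all $n$. Heckel and B\"olcskei \cite{HB} removed the factor two for almost
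all operators and a known input, while in part (c) the operator is arbitrary.

For blind deconvolution, thresholds of the form (b) and (c) are due to Kech and
Krahmer \cite{KK}, who sharpened results of Li, Lee and Bresler \cite{LLB}.
Those papers assume that the channel is time-invariant and sparse in a
\emph{generic} dictionary. Our necessary conditions are dimension counts of the
same kind as theirs. The sufficient conditions hold in the fixed dictionary of
time-frequency shifts, and this is where \eqref{eq:up} is needed.

\section{Tools from algebra}\label{sec:tools}

\subsection{Reduction modulo a prime}\label{subsec:val}

Let $n$ be a power of the prime $p$. The $p$-adic valuation of $\mathbb Q$
extends to $\C$, first along a transcendence basis and then to the algebraic
closure, see \cite[Chapter XII]{Lang}. We fix an extension
$\nu:\C\to\mathbb R\cup\{\infty\}$, scaled so that $\nu(p)=p-1$. It satisfies
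\[
\nu(zz')=\nu(z)+\nu(z'),\qquad \nu(z+z')\ge\min(\nu(z),\nu(z')),
\]
and $\nu(z)=\infty$ only for $z=0$.

A number $z$ is \emph{integral} if $\nu(z)\ge0$. Its \emph{reduction} is its
class $\bar z$ in the field $\K=\{\nu\ge0\}/\{\nu>0\}$ of characteristic $p$.
(A bar never denotes complex conjugation in this paper.) From
$(\bar\omega-1)^n=\bar\omega^n-1=0$ we get $\bar\omega=1$. If $n=p$, the
factors of $n=\prod_{r=1}^{n-1}(1-\omega^r)$ differ by units of
$\mathbb Z[\omega]$, so that $\nu(\omega-1)=1$.

A minor with non-zero reduction is non-zero. Therefore each matrix
$\boldsymbol A$ with integral entries satisfies
\begin{equation}\label{eq:semi}
\rank_{\C}\boldsymbol A\ \ge\ \rank_{\K}\bar{\boldsymbol A}.
\end{equation}
This kind of reduction is the classical route to Chebotarev's theorem, see
Frenkel \cite{Fre} and Evra, Kowalski and Lubotzky \cite{EKL}.

\subsection{Dimension counts}

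An \emph{algebraic cone} is the common zero set of a family of homogeneous
polynomials of positive degree.

\begin{lemma}[see {\cite[Lectures 11 and 12]{Har}}]\label{lem:cone}
If an algebraic cone $\mathcal C$ and a subspace $\mathcal U$ of a complex
vector space $\W$ meet only in $0$, then
$\dim\mathcal C+\dim\mathcal U\le\dim\W$. The $n_1\times n_2$ matrices of rank
at most $r\le\min(n_1,n_2)$ form an algebraic cone of dimension $r(n_1+n_2-r)$.
\end{lemma}

\begin{lemma}\label{lem:generic}
Let $\mathcal Z\subseteq\C^N$ be constructible, and let
$L_z:\C^{n\times d}\to\C^n$ be linear maps depending polynomially on $z$.
Suppose that $\rank L_z>\dim\mathcal Z$ for all $z\in\mathcal Z$. Then a random
$\bB$ almost surely satisfies $L_z\bB\ne0$ for all $z\in\mathcal Z$.
\end{lemma}

\begin{proof}
The fibers over $\mathcal Z$ of the set $\{(z,\bB):L_z\bB=0\}$ have dimension
less than $nd-\dim\mathcal Z$. So this set has dimension less than $nd$, and
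its projection to $\C^{n\times d}$ lies in the zero set of a non-zero
polynomial. On the torus this polynomial is a non-zero trigonometric
polynomial, whose zeros have measure zero.
\end{proof}

\subsection{Plane curves}

Let $n$ be prime. We write $\Pol_m$ for the space of polynomials in $\F_n[u,v]$
of degree at most $m$, and $N_m=\binom{m+2}{2}$ for its dimension. By the
Schwartz--Zippel bound, a non-zero element of $\Pol_m$ has at most $mn$ zeros
in $\F_n^2$. The next fact belongs to the Cayley--Bacharach theory \cite{EGH}.

\begin{lemma}\label{lem:ci}
Let $F,G\in\F_n[u,v]$ be coprime, of degrees $t,l\ge1$. Every non-empty set
$Z\subseteq\F_n^2$ of common zeros satisfies $\delta(Z)\le t+l-2$.
\end{lemma}

\begin{proof}
Pass to the algebraic closure, which does not change the rank of evaluation on
$Z$, and homogenize $F$ and $G$. Choose a linear form $L$ that vanishes at none
of their finitely many common projective zeros. Then $F,G,L$ is a regular
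sequence, and the quotient by it has Hilbert series $(1-z^t)(1-z^l)/(1-z)^2$, a
polynomial of degree $t+l-2$. Hence every form of higher degree is a multiple
of $L$ modulo $F$ and $G$. So the rank of the evaluation of $\Pol_m$ on $Z$
does not grow beyond $m=t+l-2$. For large $m$ this rank equals $|Z|$.
\end{proof}

\section{Time-frequency shifts as differential operators}\label{sec:weyl}

In this section $n$ is prime. For a rational $\theta\in(0,1)$ we take a
rational power $\alpha$ of $\omega-1$ and a number $\beta$ such that
\[
\alpha\beta=\omega-1,\qquad \nu(\alpha)=\theta,\qquad\nu(\beta)=1-\theta .
\]
We then set
\[
\bD=\alpha^{-1}(\bT_1-\Id),\qquad \bX=\beta^{-1}(\bM_1-\Id).
\]

\subsection{An integral model}

The following lemma is an arithmetic form of the familiar passage from
translation and modulation to their infinitesimal generators.

\begin{lemma}\label{lem:model}
There is a basis $\be_0,\dots,\be_{n-1}$ of $\C^n$ in which $\bX$ and $\bD$
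have integral matrices, with reductions
\[
\bar\bX\be_r=\be_{r+1},\qquad \bar\bD\be_r=r\,\be_{r-1}.
\]
Here $\be_r=0$ for $r\notin\{0,\dots,n-1\}$.
\end{lemma}

\begin{proof}
For $0\le r\le n$ let $\bg_r$ have the entries
$(\bg_r)_q=\prod_{l=0}^{r-1}(\omega^q-\omega^l)$. Then $\bg_n=0$. For $r<n$ the
first non-zero entry of $\bg_r$ is at $q=r$, so $\bg_0,\dots,\bg_{n-1}$ is a
basis. By definition,
\[
\bM_1\bg_r=\bg_{r+1}+\omega^r\bg_r .
\]
Further, $\bT_1\bg_0=\bg_0$. For $r\ge1$ we have
$(\bT_1\bg_r)_q=\omega^r(\omega^q-\omega^{-1})(\bg_{r-1})_q$, that is,
\[
\bT_1\bg_r=\omega^r\bg_r+\omega^{r-1}(\omega^r-1)\bg_{r-1}.
\]
Put $\be_r=\beta^{-r}\bg_r$ and $[r]=1+\omega+\dots+\omega^{r-1}$. Since
$\omega^r-1=\alpha\beta[r]$, we obtain
\[
\bX\be_r=\be_{r+1}+\alpha[r]\,\be_r,\qquad
\bD\be_r=\omega^{r-1}[r]\,\be_{r-1}+\beta[r]\,\be_r .
\]
The numbers $\alpha,\beta,\omega,[r]$ reduce to $0,0,1,r$, respectively.
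\end{proof}

\subsection{The leading terms of a sparse matrix}

Give each pair $(i,j)\in\{0,\dots,n-1\}^2$, and the monomial $a^ib^j$, the
weight
\[
w(i,j)=\theta i+(1-\theta)j\ \in[0,n-1].
\]
Call a rational $\theta\in(0,1)$ \emph{admissible} if these $n^2$ weights are
distinct. This excludes only finitely many values. For admissible $\theta$, let
$S_\theta(\Lambda)$ consist of the pairs $(i,j)$ for which $a^ib^j$, as a
function $\Lambda\to\F_n$, is not a linear combination of monomials of smaller
weight. These are the standard monomials of Gr\"obner basis theory. Selecting
lowest terms, as we do next, is also the idea behind the least interpolation of
de Boor and Ron \cite{dBR}.

\begin{proposition}\label{prop:stair}
For every admissible $\theta$,
\[
\kappa(\Lambda)\le\max\{\max(i,j):\ (i,j)\in S_\theta(\Lambda)\}.
\]
\end{proposition}

\begin{proof}
Let $0\ne\op\in\V_\Lambda$ and $S=S_\theta(\Lambda)$. Taking $a,b$ as integers
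in $\{0,\dots,n-1\}$, define
\[
\phi_{ij}(a,b)=\binom ai\binom bj,\qquad
\gamma_{ij}=\sum_{(a,b)\in\Lambda}x_{ab}\,\phi_{ij}(a,b).
\]
Expanding $\bM_b\bT_a=(\Id+\beta\bX)^b(\Id+\alpha\bD)^a$ gives
\begin{equation}\label{eq:expand}
\op=\sum_{i,j=0}^{n-1}\gamma_{ij}\,\alpha^i\beta^j\,\bX^j\bD^i .
\end{equation}
The coefficient of $\bX^j\bD^i$ has the valuation
\[
\tau(i,j)=\nu(\gamma_{ij})+w(i,j)=\nu(\gamma_{ij})+j+\theta(i-j).
\]
The minimum $\tau_0$ of these numbers is finite because $\op\ne0$. A small
change of $\theta$ preserves the order of the weights and hence the set $S$,
and the $\gamma_{ij}$ do not depend on $\theta$. We may therefore assume that
all pairs with $\tau(i,j)=\tau_0$ have the same difference $i-j$.

\emph{Step 1: all minimizers of $\tau$ lie in $S$.}
Modulo $n$, the function $\phi_{ij}$ is a non-zero multiple of $a^ib^j$ plus
monomials of smaller weight. The monomials span $\F_n^\Lambda$. Consequently
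the $\phi_\sigma$, $\sigma\in S$, reduce to a basis of $\F_n^\Lambda$, and for
$\mu\notin S$ the reduction of $\phi_\mu$ is a combination of basis elements of
smaller weight.

In particular, the square integer matrix
$(\phi_\sigma(\lambda))_{\sigma\in S,\lambda\in\Lambda}$ has determinant prime
to $n$. For $\mu\notin S$ we thus have an exact relation
$\phi_\mu=\sum_{\sigma\in S}c_\sigma\phi_\sigma$ on $\Lambda$, with rational
$c_\sigma$ whose denominators are prime to $n$. Comparing with the relation
modulo $n$ shows that $c_\sigma\equiv0\pmod n$ whenever $w(\sigma)>w(\mu)$. We
claim that
\[
\nu(c_\sigma)+w(\mu)>w(\sigma)\qquad\text{for all }\sigma\in S .
\]
This is clear if $w(\sigma)<w(\mu)$. Otherwise
$\nu(c_\sigma)\ge n-1\ge w(\sigma)$, and $w(\mu)>0$ because $(0,0)\in S$. Now
$\gamma_\mu=\sum_\sigma c_\sigma\gamma_\sigma$ yields
\[
\tau(\mu)\ge\min_{\sigma\in S}
\big(\nu(\gamma_\sigma)+\nu(c_\sigma)+w(\mu)\big)>\tau_0 .
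\]

\emph{Step 2: the kernel of the reduction.}
Let $(i,j)\in S$ be the minimizer with the largest $i$. All other minimizers
have the form $(i-l,j-l)$ with $l\ge1$. Divide \eqref{eq:expand} by
$\gamma_{ij}\alpha^i\beta^j$. In the basis of Lemma~\ref{lem:model} the
resulting matrix is integral, and its reduction is
\[
\sum_{l=0}^{\min(i,j)}\xi_l\,\bar\bX^{\,j-l}\bar\bD^{\,i-l},
\qquad \xi_l\in\K,\quad \xi_0=1 .
\]
This operator maps $\be_r$ to $P(r)\,\be_{r+j-i}$, where
\[
P(z)=\sum_{l=0}^{\min(i,j)}\xi_l\prod_{q=0}^{i-l-1}(z-q)
\]
is monic of degree $i$. Its kernel is therefore spanned by those $\be_r$,
$0\le r<n$, which it annihilates.

If $r+j-i<0$, then every product in $P(r)$ vanishes. So $\be_r$ is annihilated
only if $P(r)=0$ or $r+j-i\ge n$. Since $0,\dots,n-1$ are distinct in $\K$, the
first case occurs at most $i$ times. The second occurs $\max(j-i,0)$ times. By
\eqref{eq:semi},
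\[
\dim\ker\op\le i+\max(j-i,0)=\max(i,j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Choose an admissible $\theta$ so close to $1/2$ that smaller total degree
implies smaller weight. The monomials of degree at most $\delta(\Lambda)$ span
$\F_n^\Lambda$, and their exponents can be taken below $n$ because $a^n=a$ on
$\F_n$. Hence all $(i,j)\in S_\theta(\Lambda)$ satisfy $i+j\le\delta(\Lambda)$,
and Proposition~\ref{prop:stair} applies.

(b) Choose an admissible $\theta<1/n$. The weight then orders the pairs $(i,j)$
first by $j$ and then by $i$. The delays of $\Lambda$ are roots of one monic
polynomial of degree $s$. So for $i\ge s$ the function $a^ib^j$ is, on
$\Lambda$, a combination of the $a^{i'}b^j$ with $i'<i$.

The Doppler shifts at each delay are also roots of a monic polynomial of degree
$s$. This gives a relation $b^s=\sum_{l<s}c_l(a)b^l$ on $\Lambda$, with
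functions $c_l:\F_n\to\F_n$. Every function of $a$ is a polynomial of degree
less than $n$. So for $j\ge s$ the function $a^ib^j$ is, on $\Lambda$, a
combination of the $a^{i'}b^{j'}$ with $i'<n$ and $j'<j$. Thus
$S_\theta(\Lambda)\subseteq\{0,\dots,s-1\}^2$, and
Proposition~\ref{prop:stair} applies again. \qed

\subsection{Proof of Corollaries~\ref{cor:up} and~\ref{cor:lowrank}}

Let $|\Lambda|=k$ and $\lambda\in\Lambda$. The other points of $\Lambda$ can be
covered by at most $k-1$ lines that miss $\lambda$. The product of the
equations of these lines is a non-zero multiple of the indicator function of
$\lambda$ on $\Lambda$. Hence $\delta(\Lambda)\le k-1$, which gives
\eqref{eq:up}.

If $\Lambda$ is not contained in a line, then for each $\lambda$ some line
through two other points misses $\lambda$. Then $k-2$ lines suffice, and
\eqref{eq:up} is strict. If $\Lambda$ is contained in a line,
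Remark~\ref{rem:lower} provides a non-zero $\op\in\V_\Lambda$ of rank at most
$n+1-k$. By \eqref{eq:up} its support is all of $\Lambda$ and equality holds.

For Corollary~\ref{cor:lowrank}, suppose that two different matrices of rank at
most $r$ share the selected coefficients. The support of their difference
satisfies the hypothesis of Theorem~\ref{thm:main}(b) with $s=n-2r$. The
difference then has rank at least $2r+1$, which is impossible. \qed

\section{Interpolation on random supports}\label{sec:random}

By Theorem~\ref{thm:main}(a) it suffices to bound the interpolation degree of a
random set. Let
\[
K_m=\Big\{c\in\F_n^\Lambda:\ \sum_{\lambda\in\Lambda}c(\lambda)P(\lambda)=0
\text{ for all }P\in\Pol_m\Big\}.
\]
Then $\delta(\Lambda)\le m$ if and only if $K_m=\{0\}$.

\subsection{A deterministic criterion}

The next lemma follows the principle that interpolation fails only if many
points lie on a curve of low degree, compare Ellia and Peskine \cite{EP}.

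\begin{lemma}\label{lem:criterion}
Let $0\le r\le m$. Suppose that
\begin{itemize}
\item[(i)] $\dim K_m<N_r$, and
\item[(ii)] for $1\le t\le r$, each non-zero element of $\Pol_t$ has fewer than
$N_m-N_{m-t}$ zeros in $\Lambda$.
\end{itemize}
Then $\delta(\Lambda)\le m+r$.
\end{lemma}

\begin{proof}
Suppose that $0\ne c\in K_{m+r}$. Pointwise multiplication $F\mapsto Fc$ maps
$\Pol_r$ into $K_m$. By (i), there is a non-zero $F\in\Pol_r$ with $Fc=0$, and
we choose it of least degree. It is not constant, so $F=F_1F_2$ with $F_1$
irreducible of some degree $t$, $1\le t\le r$. The function $c'=F_2c$ is
non-zero by minimality, and it lies in $K_{m+t}$.

The polynomial $F_1$ vanishes on the support $Z$ of $c'$, so
$|Z|<N_m-N_{m-t}$ by (ii). The elements of $\Pol_m$ that vanish on $Z$ thus
form a space of dimension greater than $N_{m-t}$. One of them is not a multiple
of $F_1$, and is therefore coprime to $F_1$. Lemma~\ref{lem:ci} gives
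$\delta(Z)\le m+t-2$. Some element of $\Pol_{m+t}$ is then non-zero at exactly
one point of $Z$, which contradicts $c'\in K_{m+t}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

The lower bound is in Remark~\ref{rem:lower}, and the case $k=1$ is trivial.
For $k\ge2$ let $m\ge1$ be minimal with $N_m\ge k$. Then $m<\sqrt{2k}$ and
$k\le3m^2$. Put
\[
r=\lfloor\varepsilon m\rfloor,\qquad \eta=12e^{11}m/n .
\]
If $\eta>1/2$, the assertion is empty for a sufficiently large $C$. So assume
$\eta\le1/2$, which implies $k\le n^2/2$.

Draw the points of $\Lambda$ one at a time, without replacement. Given the
earlier points and a non-zero polynomial in $\Pol_t$ that depends only on them,
the next point is a zero of this polynomial with probability at most $2t/n$. We
use this to check both conditions of Lemma~\ref{lem:criterion}.

\emph{Condition (i).} The dimension of $K_m$ is the number of points whose
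evaluation functional on $\Pol_m$ lies in the span of the earlier ones. There
are always fewer than $N_m$ earlier points, so a non-zero polynomial in
$\Pol_m$ vanishes on them. A point that is counted must be a zero of this
polynomial. Hence $\mathbb E\dim K_m\le2km/n$. Since
$N_r\ge\varepsilon^2m^2/2$, Markov's inequality gives
\[
\mathbb P(\dim K_m\ge N_r)\le\frac{4k}{\varepsilon^2mn}
\le\frac{12m}{\varepsilon^2n}.
\]

\emph{Condition (ii).} Fix $t$ with $1\le t\le r\le m/2$, and write
$N_m-N_{m-t}=g+h$ with
\[
g=N_t-1\le2t^2,\qquad h=t(m-t)\ge tm/2\ge t .
\]
Suppose that a non-zero element of $\Pol_t$ vanishes at $g+h$ points of
$\Lambda$. Their evaluation functionals on $\Pol_t$ span a space of dimension
at most $g$. So we can select $g$ of the points such that every element of
$\Pol_t$ vanishing on them also vanishes on the other $h$.

For a fixed choice of the two index sets this has probability at most
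$(2t/n)^h$. Indeed, we may draw the $g$ points first, and some non-zero element
of $\Pol_t$ vanishes on them. To count the choices, we use $1+\log z\le2\sqrt z$
and obtain
\[
\binom kg\le\Big(\frac{ek}{g}\Big)^g\le e^{2\sqrt{kg}}\le e^{5tm}\le e^{10h},
\qquad
\binom kh\Big(\frac{2t}{n}\Big)^h\le\Big(\frac{2ekt}{hn}\Big)^h
\le\Big(\frac{12em}{n}\Big)^h .
\]
Thus (ii) fails for this $t$ with probability at most $\eta^h\le\eta^t$. The
sum over $t$ is at most $2\eta$.

Both conditions therefore hold outside an event of probability
$12m/(\varepsilon^2n)+2\eta\le C\sqrt k/(\varepsilon^2n)$. When they hold,
$\kappa(\Lambda)\le\delta(\Lambda)\le m+r\le(1+\varepsilon)\sqrt{2k}$. \qed

\section{Unknown test vectors}\label{sec:blind}

A singular channel imposes fewer conditions on $\bB$ than an invertible one.
Inequality \eqref{eq:up} shows that singular channels are rare enough to make
up for this.

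\subsection{The dimension of the set of singular channels}

Call a non-zero vector or matrix \emph{normalized} if its first non-zero entry
equals $1$. For a linear space $\W$ of matrices, let $\W^{j}$ be the
constructible set of its normalized elements with kernel of dimension exactly
$j$.

\begin{lemma}\label{lem:strata}
Let $n$ be prime, $\W\supseteq\V_\Lambda$ and $0\le j\le|\Lambda|$. Then
$\W^j$ is empty or has dimension at most $\dim\W-j-1$. Moreover,
$\V_\Lambda^j$ is empty for $j\ge|\Lambda|$.
\end{lemma}

\begin{proof}
Choose $j$ points of $\Lambda$. The corresponding shifts span a $j$-dimensional
subspace of $\W$. By \eqref{eq:up}, it meets the algebraic cone
$\{\op\in\W:\dim\ker\op\ge j\}$ only in $0$. By Lemma~\ref{lem:cone} this cone
has dimension at most $\dim\W-j$, and normalization removes one dimension. The
last assertion is \eqref{eq:up} itself.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}

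There are finitely many supports and kernel dimensions, so we may treat them
one at a time. Below, $\Lambda$ and $\Lambda'$ have $k$ elements unless stated
otherwise.

(a) Let $k+d\le n+1$. Take as parameters $\op\in\V_\Lambda^j$ and a normalized
$\by$. They form a set of dimension at most $(k-j-1)+(d-1)<n-j$, while
$\bB\mapsto\op\bB\by$ has rank $n-j$. Lemma~\ref{lem:generic} gives the claim.
If $k+d>n+1$, then by Corollary~\ref{cor:up} some $\op\in\Sigma_k$ has rank
$n+1-k<d$.

(b) Let $2(k+d-1)\le n$ and consider the equation $\op\bB\by=\op'\bB\by'$. If
$\by'=c\by$, it reads $(\op-c\op')\bB\by=0$. Since $2k+d\le n+1$, part (a)
shows that almost surely this forces $\op=c\op'$.

If $\by$ and $\by'$ are linearly independent, we rescale so that $\by$, $\by'$
and $\op'$ are normalized. With $\op\in\V_\Lambda$ and
$\op'\in\V_{\Lambda'}^j$, the parameters form a set of dimension at most
\[
2(d-1)+k+(k-j-1)<n-j .
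\]
The vectors $\bB\by$ and $\bB\by'$ can be prescribed independently, so the map
$\bB\mapsto\op\bB\by-\op'\bB\by'$ has rank at least $n-j$. By
Lemma~\ref{lem:generic} there is almost surely no solution of this kind.

Conversely, let $2(k+d-1)>n$ and suppose that all pairs are identifiable for
some $\bB$. No pair has output $0$, since $(2\op,\by)$ would then have the same
output. Choose disjoint sets $\Lambda$ and $\Lambda'$. The pairs of tensors
$(\op\otimes\by,\op'\otimes\by')$ with $\op\in\V_\Lambda$ and
$\op'\in\V_{\Lambda'}$ form an algebraic cone of dimension $2(k+d-1)>n$. The
$n$ equations $\op\bB\by=\op'\bB\by'$ are linear in these tensors, so they have
a non-zero solution in the cone by Lemma~\ref{lem:cone}. Both tensors are
non-zero because no pair has output $0$. As $\op$ and $\op'$ have disjoint
supports, this contradicts identifiability.

(c) Fix $(\op,\by)$ and let $k+d\le n$. First consider competing pairs with
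$\by'$ linearly independent of $\by$. We may take $\op'\in\V^j_{\Lambda'}$, so
the parameters $(\op',\by')$ form a set of dimension at most
$(k-j-1)+d<n-j$. As in (b), there is almost surely no solution.

For the remaining competitors we may take $\by'=\by$. Since $k\le n-1$, we have
$\op'\in\V_{\Lambda'}$ for some $\Lambda'$ with $n-1$ elements. Then $\op-\op'$
lies in the fixed space $\W=\V_{\Lambda'}+\C\op$ of dimension at most $n$. A
non-zero matrix has kernel dimension $j\le n-1$, and Lemma~\ref{lem:strata}
gives $\dim\W^j<n-j$ for all these $j$. By Lemma~\ref{lem:generic}, almost
surely no non-zero element of $\W$ annihilates $\bB\by$. Hence $\op'=\op$.

Finally, let $k+d>n$. If $\op\bB\by=0$, the pair is not identifiable. Otherwise
choose $\Lambda'$ with $n+1-d\le k$ elements, disjoint from the support of
$\op$. The pairs $(\op'\otimes\by',c)$ with $\op'\in\V_{\Lambda'}$ and $c\in\C$
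form an algebraic cone of dimension $n+1$. It contains a non-zero solution of
$\op'\bB\by'=c\,\op\bB\by$. By (a), almost surely $c\ne0$ for every such
solution. Then $(c^{-1}\op',\by')$ has the same output as $(\op,\by)$, and
$\op'$ is not a multiple of $\op$. \qed

\section{Prime power dimensions}\label{sec:power}

Block lengths are often powers of two. For prime powers a coarser reduction,
which makes the shifts commute, still gives the exact worst case.

\begin{theorem}\label{thm:power}
Let $n=p^t$ with $p$ prime, and let $1\le k\le n$. Define integers $r\ge0$ and
$1\le c<p$ by $cp^r\le k<(c+1)p^r$. Then
\[
\min_{\op\in\Sigma_k}\rank\op=(p+1-c)\,p^{\,t-r-1}.
\]
\end{theorem}

Delvaux and Van Barel \cite{DVB} found the same value for the Fourier
transform, that is, for diagonal $\op$. So combining delays with Doppler shifts
does not lower the least rank. For $p=2$ it is $n/2^{\lfloor\log_2k\rfloor}$.

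We use a theorem of Massey, Costello and Justesen \cite{MCJ}. Let $W(i)$ be the
product of the numbers $i_l+1$ over the digits $i_l$ of $i$ in base $p$.
\emph{A polynomial over a field of characteristic $p$ with a zero of order
exactly $i$ at $1$ has at least $W(i)$ non-zero terms.} They state this for
finite fields. The general case follows by applying to the coefficients an
$\F_p$-linear functional that does not annihilate the $i$-th Taylor coefficient
at $1$.

\begin{proof}
Let $\op\in\Sigma_k$, scaled so that $\min\nu(x_{ab})=0$. Left multiplication
by $\op$ on $\C^{n\times n}$ has rank $n\rank\op$. We have
$\bM_b\bT_a\bM_{b'}\bT_{a'}=\omega^{ab'}\bM_{b+b'}\bT_{a+a'}$ and
$\bar\omega=1$. In the basis of time-frequency shifts, left multiplication
therefore reduces to multiplication by $f=\sum\bar x_{ab}u^av^b\ne0$ on
\[
\K[u,v]/(u^n-1,v^n-1)=\K[u,v]/\big((u-1)^n,(v-1)^n\big).
\]
Expand $f$ in the products $(u-1)^i(v-1)^j$. Among the terms that occur, take
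$i$ minimal and then $j$ minimal. The elements $f\cdot(u-1)^{i'}(v-1)^{j'}$
with $i'<n-i$ and $j'<n-j$ have distinct lowest terms in this order. So
\eqref{eq:semi} gives $n\rank\op\ge(n-i)(n-j)$.

There are $\prod_l(p-i_l)$ integers below $n$ whose digits are all at least
those of $i$. Hence $n-i\ge\prod_l(p-i_l)$, and likewise for $j$. Thus
\begin{equation}\label{eq:digits}
\frac{\rank\op}{n}\ \ge\ \prod_{l=0}^{t-1}\frac{p-i_l}{p}\cdot\frac{p-j_l}{p}.
\end{equation}

Next write $f=\sum_bf_b(u)v^b$. All $f_b$ are divisible by $(u-1)^i$. The
coefficient of $(u-1)^i$ in $f$ is a polynomial in $v$ with a zero of order
exactly $j$ at $1$. So at least $W(j)$ of the $f_b$ have a zero of order
exactly $i$ at $1$. Each of them has at least $W(i)$ terms, and therefore
$k\ge W(i)W(j)$.

For any integer $K\ge1$ with $cp^r\le K<(c+1)p^r$ and $1\le c<p$, put
$\psi(K)=(p+1-c)p^{-r-1}$. This function is non-increasing, with $\psi(1)=1$
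and $\psi(pK)=\psi(K)/p$. We claim that
\begin{equation}\label{eq:sub}
\psi(sK)\le\frac{p+1-s}{p}\,\psi(K)\qquad\text{for }1\le s\le p .
\end{equation}
Since $\psi(sK)\le p^{-r}\psi(sc)$, it suffices to show that
$p^2\psi(sc)\le(p+1-s)(p+1-c)$. If $sc<p$, then $sc\ge s+c-1$ gives
\[
p^2\psi(sc)=p(p+1-sc)\le p(p+2-s-c)\le(p+1-s)(p+1-c).
\]
If $sc\ge p$, then $(p-s)(p-c)\ge0$ gives $\lfloor sc/p\rfloor\ge s+c-p$, and
\[
p^2\psi(sc)=p+1-\lfloor sc/p\rfloor\le2p+1-s-c\le(p+1-s)(p+1-c).
\]
Applying \eqref{eq:sub} with $s=i_l+1$ and $s=j_l+1$ for all $l$ shows that the
right side of \eqref{eq:digits} is at least $\psi(W(i)W(j))\ge\psi(k)$. This is
the lower bound.

For the upper bound, take $c$ and $r$ as in the theorem and let
\[
Q(z)=\frac{z^n-1}{z^{n/p^r}-1}\ \prod_{l=1}^{c-1}
\Big(z^{n/p^{r+1}}-e^{2\pi\mathrm{i}l/p}\Big).
\]
This polynomial has at most $cp^r\le k$ terms. It is non-zero at exactly
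$(p+1-c)p^{t-r-1}$ of the $n$-th roots of unity, and this number is the rank of
$Q(\bM_1)$.
\end{proof}

\section{Examples and limitations}\label{sec:examples}

Lines are not the only supports for which Theorem~\ref{thm:main}(a) is sharp.
Let $n\ge5$ be prime, and place the Alltop sequence, which serves as a test
vector in \cite{PRT}, on a parabola:
\[
\op=\sum_{a=0}^{n-1}\omega^{a^3}\bM_{3a^2}\bT_a .
\]
The entry in position $(q,q')$ is $\omega^{2q^3}\omega^{-3q^2q'}\omega^{q'^3}$.
After removing the two diagonal factors, the rows run through $(n+1)/2$
different characters. Hence $\dim\ker\op=(n-1)/2$. On the parabola, $a^i$ is a
multiple of a monomial of degree $\lceil i/2\rceil$, so
$\delta(\Lambda)\le(n-1)/2$. Thus $\kappa(\Lambda)=\delta(\Lambda)=(n-1)/2$,
although no three points of $\Lambda$ are collinear.

Inequality \eqref{eq:up} fails in every composite dimension. If $n=n_1n_2$ with
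$n_1,n_2\ge2$, then $\sum_{l<n_1}\bM_{ln_2}$ has $n_1$ terms and rank $n_2$,
and $n_1+n_2\le n$.

Theorem~\ref{thm:blind} concerns uniqueness from exact data and does not
provide an efficient algorithm. Uniform stability cannot hold in its whole
range. Every $d$-dimensional subspace contains some $\bh\ne0$ with $h_q=0$ for
$|q|<\lfloor d/2\rfloor$. The matrix $\op=2^{1-k}(\Id+\bM_1)^{k-1}$ lies in
$\Sigma_k$ and has norm one, but
\[
\|\op\bh\|_2\le\cos\big(\pi\lfloor d/2\rfloor/n\big)^{k-1}\,\|\bh\|_2 .
\]
The factor is exponentially small when $k$ and $d$ are both proportional to
$n$.

Two questions remain open. We do not know the least rank in $\Sigma_k$ for
general $k$ when $n$ has two different prime factors. We also do not know where
between $1$ and $\sqrt2$ the true constant in Theorem~\ref{thm:random} lies.

\begin{thebibliography}{99}

\bibitem{dBR} C.~de Boor and A.~Ron. On multivariate polynomial interpolation.
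\emph{Constr. Approx.}, 6:287--302, 1990.

\bibitem{DVB} S.~Delvaux and M.~Van Barel. Rank-deficient submatrices of
Fourier matrices. \emph{Linear Algebra Appl.}, 429:1587--1605, 2008.

\bibitem{EGH} D.~Eisenbud, M.~Green, and J.~Harris. Cayley--Bacharach theorems
and conjectures. \emph{Bull. Amer. Math. Soc.}, 33:295--324, 1996.

\bibitem{EP} Ph.~Ellia and Ch.~Peskine. Groupes de points de $\mathbf P^2$:
caract\`ere et position uniforme. In \emph{Algebraic Geometry (L'Aquila,
1988)}, Lecture Notes in Math. 1417, pages 111--116. Springer, 1990.

\bibitem{EKL} S.~Evra, E.~Kowalski, and A.~Lubotzky. Good cyclic codes and the
uncertainty principle. \emph{Enseign. Math.}, 63:305--332, 2017.

\bibitem{FS} M.~A. Forbes and A.~Shpilka. On identity testing of tensors,
low-rank recovery and compressed sensing. In \emph{Proc. STOC}, 2012.
arXiv:1111.0663.

\bibitem{Fre} P.~E. Frenkel. Simple proof of Chebotarev's theorem on roots of
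unity. arXiv:math/0312398.

\bibitem{Har} J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer,
1992.

\bibitem{HB} R.~Heckel and H.~B\"olcskei. Identification of sparse linear
operators. \emph{IEEE Trans. Inform. Theory}, 59:7985--8000, 2013.

\bibitem{KK} M.~Kech and F.~Krahmer. Optimal injectivity conditions for
bilinear inverse problems with applications to identifiability of deconvolution
problems. \emph{SIAM J. Appl. Algebra Geom.}, 1:20--37, 2017.

\bibitem{KPR} F.~Krahmer, G.~E. Pfander, and P.~Rashkov. Uncertainty in
time-frequency representations on finite Abelian groups and applications.
\emph{Appl. Comput. Harmon. Anal.}, 25:209--225, 2008.

\bibitem{Lang} S.~Lang. \emph{Algebra}. Springer, third edition, 2002.

\bibitem{LPW} J.~Lawrence, G.~E. Pfander, and D.~Walnut. Linear independence of
Gabor systems in finite dimensional vector spaces. \emph{J. Fourier Anal.
Appl.}, 11:715--726, 2005.

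\bibitem{LLB} Y.~Li, K.~Lee, and Y.~Bresler. Identifiability and stability in
blind deconvolution under minimal assumptions. \emph{IEEE Trans. Inform.
Theory}, 63:4619--4633, 2017.

\bibitem{Liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli
measurements. In \emph{Advances in Neural Information Processing Systems 24},
2011.

\bibitem{Mal} R.-D. Malikiosis. A note on Gabor frames in finite dimensions.
\emph{Appl. Comput. Harmon. Anal.}, 38:318--330, 2015.

\bibitem{MCJ} J.~L. Massey, D.~J. Costello, and J.~Justesen. Polynomial weights
and code constructions. \emph{IEEE Trans. Inform. Theory}, 19:101--110, 1973.

\bibitem{Mes} R.~Meshulam. An uncertainty inequality for groups of order $pq$.
\emph{European J. Combin.}, 13:401--407, 1992.

\bibitem{PRT} G.~E. Pfander, H.~Rauhut, and J.~Tanner. Identification of
matrices having a sparse representation. \emph{IEEE Trans. Signal Process.},
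56:5376--5388, 2008. arXiv:1504.05807.

\bibitem{Roth} R.~M. Roth. Maximum-rank array codes and their application to
crisscross error correction. \emph{IEEE Trans. Inform. Theory}, 37:328--336,
1991.

\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime
order. \emph{Math. Res. Lett.}, 12:121--127, 2005.

\bibitem{WW} A.~Wigderson and Y.~Wigderson. The uncertainty principle:
variations on a theme. \emph{Bull. Amer. Math. Soc.}, 58:225--261, 2021.

\bibitem{Xu} Z.~Xu. The minimal measurement number for low-rank matrix
recovery. \emph{Appl. Comput. Harmon. Anal.}, 44:497--508, 2018.

\end{thebibliography}

\end{document}
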